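# Recovering the dynamics of a monotone finite-size spiking network from its equilibrium distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the dynamics of the Soula–Chow Markov model of $N$ spiking neurons is fixed by its equilibrium distribution. We assume that this distribution is known exactly and that the response function is monotone in a known direction. The response function is then not unique in general, but distinct solutions interlace. If the odds of firing are confined to a range of bounded ratio, the equilibrium distribution fixes the autocorrelation function to within $O(N^{-1/2}\ln^{3/2}N)$, uniformly over all lags. It fixes the integrated correlation time to the same relative accuracy and, for excitatory networks, the mean lifetimes of high and low activity. No smoothness, detailed balance or rapid mixing is required, so critical and bistable networks are included. We show how to construct an approximating dynamics from the distribution, and that the restriction on the odds cannot be dropped.

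## I. Introduction

The distribution of the number of neurons that fire together is a basic statistic of a neural population [1, 2]. It contains no record of temporal order, and for a general Markov process it says nothing about time scales. Any distribution is the equilibrium of a process that forgets its state in one step, and also of a process that is arbitrarily slow.

Soula and Chow [3] introduced a model in which each of $N$ neurons fires with a probability set by the number that fired in the preceding epoch. Starting from this response function, they obtained the equilibrium distribution and estimated the autocorrelation function. Two of their calculations hint that the direction can be reversed. For a linear response, a single slope controls both the excess variance and the decay of correlations. For a bistable network, they estimated the switching rate by inserting the equilibrium distribution into a barrier-hopping formula. The second calculation rests on a diffusion approximation, and the model generally lacks detailed balance [4]. We therefore ask whether the equilibrium distribution of a nonlinear network really does determine its time course.

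Inference from unordered samples has been studied in several settings. Dettmer, Nguyen and Berg [5] recovered the couplings of an asymmetric Ising model from its steady state, with the form of the response prescribed. In unlinked regression, an unknown monotone function is found by removing known additive noise and matching quantiles [6–8]. We borrow the matching step. In a finite network, however, the noise is binomial and cannot be removed: the activity reveals only $N$ moments of the firing probability. Tian, Kong and Valiant [9] showed that $N$ moments locate a distribution on $[0,1]$ to within $\pi/N$ in Wasserstein distance, and that this order is optimal.

For firing probabilities bounded away from zero and one, their bound gives an error $O(N^{-1/2})$ in one time step. Adding these errors gives nothing at lags beyond $\sqrt N$. Standard perturbation bounds that are uniform in time multiply the one-step error by a mixing time [10], and in a bistable network that time can be exponential in $N$. Neither approach reaches the time scales of interest for memory.

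We show that the errors do not accumulate. Our main result concerns two large networks that have the same equilibrium distribution, are both excitatory or both inhibitory, and have firing odds in a common range of bounded ratio. Their autocorrelation functions nearly agree at every lag, and the ratio of their correlation times is close to one, however long those times are. The proof first controls the probabilities of crossing between activity levels in relative terms. It then bounds the error made in each time step by the variance lost in that step. The second part builds on the comparison of monotone chains by Fill and Kahn [11], who propagate an exact ordering of two transition matrices. Here no ordering is available.

## II. The model

Let $N\ge2$ and write
$$b_k(\theta)=\binom Nk\theta^k(1-\theta)^{N-k}.$$
A network is specified by a response function $p:\{0,\dots,N\}\to(0,1)$. Its activity $X(t)$ is the Markov chain with transition matrix $M_{ij}=b_j(p(i))$. The matrix is positive, so it has a unique invariant measure $\mu$, and all $\mu_k>0$. Chains are started from $\mu$ unless we say otherwise. We call a network *excitatory* if $p$ is nondecreasing and *inhibitory* if $p$ is nonincreasing. This choice is its *sign*.

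A probability measure $\nu$ on $(0,1)$ *represents* $\mu$ if
$$\mu_k=\int b_k\,d\nu,\qquad 0\le k\le N. \tag{1}$$
Invariance of $\mu$ says that $\sum_i\mu_i\delta_{p(i)}$ represents it. The $b_k$ form a basis of the polynomials of degree at most $N$. Hence two measures represent the same $\mu$ exactly when their first $N$ moments agree. These moments are
$$\int\theta^j\,d\nu=\binom Nj^{-1}\sum_k\binom kj\mu_k. \tag{2}$$

Every representing measure defines a dynamics of each sign. Divide $(0,1)$ into consecutive cells of lengths $\mu_0,\dots,\mu_N$, and let $x(v)$ be the index of the cell containing $v$. Let $\theta(u)$ be the nondecreasing quantile function of $\nu$. Given $X(t)=i$, take the following steps.

1. Draw $v$ uniformly from cell $i$.
2. Put $u=v$ in the excitatory case and $u=1-v$ in the inhibitory case.
3. Let each neuron fire independently with probability $\theta(u)$.

We call this chain a *quantile network* and again denote its matrix by $M$. By (1), its invariant measure is $\mu$. An ordinary monotone network is the quantile network of $\sum_i\mu_i\delta_{p(i)}$.

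We will suppose that the firing probabilities lie in an interval $I=[\theta_-,\theta_+]\subset(0,1)$, with odds ratio
$$\Omega=\frac{\theta_+/(1-\theta_+)}{\theta_-/(1-\theta_-)}.$$
To reconstruct a dynamics from $\mu$ and the sign, choose any measure on $I$ with the moments (2) and form its quantile network. For odd $N$ there is a canonical choice that requires no knowledge of $I$. The Gaussian quadrature with $(N+1)/2$ nodes is determined by (2), has positive weights, and has its nodes in $I$. (If $\nu$ has fewer support points, (2) determines $\nu$ itself.)

For a nonconstant function $f$ of the activity, let $AC_f(\tau)$ be the correlation coefficient of $f(X(0))$ and $f(X(\tau))$. We omit the subscript when $f(k)=k$. The integrated correlation time is
$$T_f=1+2\sum_{\tau\ge1}|AC_f(\tau)|.$$
An *upper set* has the form $\{k\ge a\}$ and a *lower set* has the form $\{k\le a\}$. The *lifetime* of a nonempty proper set $S$ of either kind is the first time that $X(t)\notin S$, when $X(0)$ is drawn from $\mu$ conditioned on $S$. Throughout, a tilde marks the quantities of a second network.

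## III. Response function

The invariant measure supplies $N$ equations for the $N+1$ values of $p$. The remaining freedom turns out to be very restricted.

**Theorem 1.** *Let $p\ne\tilde p$ be monotone response functions with the same sign and the same invariant measure. Then the differences $\tilde p(i)-p(i)$ are all nonzero and alternate in sign. The open intervals between $p(i)$ and $\tilde p(i)$ are disjoint, so*
$$\sum_{i=0}^N|\tilde p(i)-p(i)|<1 .$$
*In particular, $\mu$, the sign and any one value $p(i)$ determine $p$. Every strictly monotone $p$ lies on a curve of strictly monotone response functions with the same $\mu$.*

*Proof.* We use the classical method of counting sign changes [12]. Suppose both functions are nondecreasing; otherwise reverse the indices in what follows. Let $\sigma_i$ be the sign of $\tilde p(i)-p(i)$, and let $D_i$ be the open interval between these two values. Equality of moments gives
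$$\sum_i\sigma_i\mu_i\int_{D_i}W(\theta)\,d\theta=0 \tag{3}$$
for every polynomial $W$ of degree less than $N$.

If $i<j$ and $\sigma_i\sigma_j=-1$, then $D_i$ lies to the left of $D_j$. Indeed, their facing endpoints are either $p(i)\le p(j)$ or $\tilde p(i)\le\tilde p(j)$. Suppose the nonzero $\sigma_i$ change sign $n$ times. Placing one root between successive runs gives a polynomial of degree $n$ with sign $\sigma_i$ on each nonempty $D_i$. By (3), $n\ge N$. Thus all $N+1$ signs are nonzero and alternate, and the intervals are ordered and disjoint.

Finally, fix $\mu$ and consider the map $p\mapsto(\sum_i\mu_ip(i)^j)_{1\le j\le N}$. When the $p(i)$ are distinct, its Jacobian has rank $N$ by the Vandermonde determinant. Its level set is then locally a curve, along which $\mu$ remains invariant. ∎

A change of order $1/N$ in $p(i)$ can change entries of $M$ by a constant factor. Since a rare transition may involve many steps, Theorem 1 does not settle the long-time behavior.

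## IV. Autocorrelation function and lifetimes

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Consider two quantile networks with the same sign and the same invariant measure $\mu$; either or both may be ordinary monotone networks. Suppose their representing measures are supported in a common interval of odds ratio $\Omega$, and that*
$$\varepsilon:=\sqrt{\Omega(\ln N)^3/N}\le c.$$

*(i) For all monotone $f,g$ and every $\tau\ge0$,*
$$\big|\mathrm{Cov}(f(X(0)),g(X(\tau)))-\mathrm{Cov}(f(\tilde X(0)),g(\tilde X(\tau)))\big|\le C\varepsilon\sqrt{\mathrm{Var}_\mu f\;\mathrm{Var}_\mu g}.$$
*In particular, $\sup_\tau|AC(\tau)-\widetilde{AC}(\tau)|\le C\varepsilon$.*

*(ii) For every nonconstant monotone $f$, $\;|\ln(T_f/\tilde T_f)|\le C\varepsilon$.*

*If the networks are excitatory, the following also hold.*

*(iii) For every $\tau$, if $S_0,\dots,S_\tau$ are all upper sets or all lower sets, then*
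$$\big|P(X(t)\in S_t,\ 0\le t\le\tau)-P(\tilde X(t)\in S_t,\ 0\le t\le\tau)\big|\le C\varepsilon\sqrt{\mu(S_0)\mu(S_\tau)}.$$

*(iv) For every nonempty proper upper or lower set, the distribution functions of the two lifetimes differ by at most $C\varepsilon$. Their means satisfy $|\ln(\ell/\tilde\ell)|\le C\varepsilon$.*

The proof occupies subsections A to D. It uses the parameters
$$\xi=N^{-3},\qquad r=\lceil24\ln N\rceil,\qquad w=\frac{16\pi r\sqrt\Omega}{N-1},$$
$$\delta=\xi+w\sqrt{\tfrac32N\ln N}+\frac{Nw^2}8,\qquad \kappa=2\delta+N\sqrt{6\xi}.$$
For $\varepsilon\le1$, $\kappa$ is at most an absolute constant times $\varepsilon$. We choose $c\le1$ so that $\kappa\le1/2$.

### A. Crossing probabilities

Let $U$ be uniform on $(0,1)$. Draw a binomial count with parameters $N$ and $\theta(U)$, and then draw $V$ uniformly from the cell of that count. The pair $(U,V)$ has uniform marginals and density
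$$b_{x(v)}(\theta(u))/\mu_{x(v)}.$$
Since $b_{k+1}(\theta)/b_k(\theta)$ increases with $\theta$, all $2\times2$ minors of this density are nonnegative. That is, it is totally positive of order two [13]. The construction is the same for both signs.

Define the crossing probabilities
$$\alpha(u,v)=P(U\le u,\,V>v),\qquad \beta(u,v)=P(U>u,\,V\le v).$$
They satisfy $\alpha-\beta=u-v$. We put
$$G(u,v)=\min(\alpha,\beta)=\min(u,v)-P(U\le u,V\le v),\qquad F(u)=G(u,u).$$
Thus $F(u)$ is the flux across level $u$, and
$$\alpha-\tilde\alpha=\beta-\tilde\beta=G-\tilde G.$$
The flux may be exponentially small, so we need an error bound that shrinks with it.

**Lemma 1.** *For all $u,v$, $\;G-\tilde G\le\delta G+2\xi\max(\alpha,\beta)$.*

*Proof.* It suffices to prove
$$\alpha-\tilde\alpha\le\delta\alpha+2\xi\beta. \tag{4}$$
Exchanging firing with silence preserves $\Omega$ and replaces $(U,V)$ by $(1-U,1-V)$. It therefore turns (4) into the same bound with $\alpha$ and $\beta$ exchanged.

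Both sides of (4) are affine in $v$ within each cell, and the left side vanishes at $v=0$ and $v=1$. We may thus take $v=\mu_0+\dots+\mu_k$ with $k<N$. With $H=\sum_{j>k}b_j$,
$$\alpha=\int_0^uH(\theta(s))\,ds,\qquad \beta=\int_u^1[1-H(\theta(s))]\,ds .$$
Let $\theta_0=\max\{\theta(u),H^{-1}(\xi)\}$. Let $\theta_1<\theta_0$ be the probability whose odds are $e^{-w}$ times those of $\theta_0$.

In Appendix A we construct a function $\chi:I\to[0,1]$ such that

- $\chi\le\xi$ for $\theta\le\theta_1$, and $\chi\ge1-\xi$ for $\theta\ge\theta_0$;
- $\chi H'$ is a polynomial of degree at most $N-1$.

In Appendix B we show, using $H(\theta_0)\ge\xi$, that
$$1-H(\theta_1)/H(\theta_0)\le\delta-\xi. \tag{5}$$

Now set
$$\Phi(\theta)=\int_{\theta_-}^{\theta}\chi H',\qquad \Psi(\theta)=\int_\theta^{\theta_+}(1-\chi)H'.$$
These are polynomials of degree at most $N$. They are nonnegative on $I$, and $\Phi-\Psi-H$ is constant. Since $\Psi$ has the same integral under $\nu$ and $\tilde\nu$,
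$$\begin{aligned}\alpha-\tilde\alpha&=\int_0^u[\Phi(\theta(s))-\Phi(\tilde\theta(s))]\,ds+\int_u^1[\Psi(\theta(s))-\Psi(\tilde\theta(s))]\,ds\\&\le\int_0^u\Phi(\theta(s))\,ds+\int_u^1\Psi(\theta(s))\,ds .\end{aligned}\tag{6}$$
For $\theta\le\theta(u)$ we have $H(\theta)\le H(\theta_0)$, so (5) gives
$$\Phi(\theta)\le\xi H(\theta)+[H(\theta)-H(\theta_1)]_+\le\delta H(\theta).$$
For $\theta\ge\theta(u)$,
$$\Psi(\theta)\le\xi[1-H(\theta)]+[H(\theta_0)-H(\theta)]_+\le2\xi[1-H(\theta)].$$
The last step holds because the positive part vanishes if $\theta_0=\theta(u)$, and equals $[\xi-H(\theta)]_+$ otherwise. Inserting the two bounds into (6) gives (4). ∎

The term $\xi\max(\alpha,\beta)$ can still be much larger than the flux. Total positivity shows that $G$ is then correspondingly small.

**Lemma 2.** *For all $u,v$, $\;\alpha(u,v)\beta(u,v)\le3F(u)F(v)$.*

*Proof.* Suppose $u\le v$. Let $\pi_{ij}$ be the probability that $U$ lies in the $i$th and $V$ in the $j$th of the intervals $(0,u]$, $(u,v]$, $(v,1)$. Then
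$$F(u)=\pi_{12}+\pi_{13}=\pi_{21}+\pi_{31},\qquad F(v)=\pi_{13}+\pi_{23}=\pi_{31}+\pi_{32}.$$
Hence $\alpha=\pi_{13}\le\min(F(u),F(v))$ and $\beta\le\pi_{22}+F(u)+F(v)$. Integrating the nonnegative minors gives
$$\pi_{13}\pi_{22}\le\pi_{12}\pi_{23}\le F(u)F(v),$$
which proves the claim. For $u>v$, exchange $U$ and $V$. ∎

We also have $G-\tilde G\le G$, since $\tilde G\ge0$. The minimum of two nonnegative numbers is at most their geometric mean, so the lemmas yield
$$G-\tilde G\le\delta G+\min\{G,\,2\xi\max(\alpha,\beta)\}\le\delta G+\sqrt{6\xi F(u)F(v)}. \tag{7}$$

### B. One time step

We identify a function $f$ of the activity with the step function $f(x(v))$ on $(0,1)$. It has at most $N$ jumps. The identification preserves inner products between $L^2(\mu)$ and $L^2(0,1)$, and we write both as $\langle\cdot,\cdot\rangle$. A star denotes the adjoint.

Define
$$(Ag)(u)=E[g(V)\mid U=u],\qquad (A^*f)(v)=E[f(U)\mid V=v].$$
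By total positivity, both conditional laws are stochastically increasing. Thus $A$ and $A^*$ preserve nondecreasing functions.

Let $R$ be the identity in the excitatory case and the reflection $f(v)\mapsto f(1-v)$ in the inhibitory case. Let $\Pi$ denote averaging over cells. On functions of the activity,
$$M=\Pi RA,\qquad M^*=A^*R. \tag{8}$$
So $M$ and $M^*$ preserve the direction of a monotone function in the excitatory case, and reverse it in the inhibitory case.

**Lemma 3.** *For monotone functions $f,g$ of the activity,*
$$|\langle f,(M-\tilde M)g\rangle|\le\sqrt2\,\kappa\,\big(\|f\|^2-\|M^*f\|^2\big)^{1/2}\big(\|g\|^2-\|\tilde Mg\|^2\big)^{1/2}. \tag{9}$$

*Proof.* For bounded functions on $(0,1)$, put
$$Q(f,g)=\langle f,g-Ag\rangle,\qquad \mathcal E(f)=Q(f,f)=\tfrac12E[(f(U)-f(V))^2].$$
The form $Q$ vanishes if either argument is constant, and it equals $G(u,v)$ on the indicators of $(u,1)$ and $(v,1)$. For nondecreasing $f$ and $g$ we therefore have
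$$Q(f,g)=\iint G(u,v)\,df(u)\,dg(v)\ge0. \tag{10}$$
Since $Q(g,f)\ge0$ as well,
$$Q(f,g)\le Q(f,g)+Q(g,f)=E[(f(U)-f(V))(g(U)-g(V))]\le2\sqrt{\mathcal E(f)\mathcal E(g)}.$$

Suppose $f$ is a nondecreasing step function with at most $N$ jumps, of sizes $d_i$ at points $u_i$. Keeping only the diagonal terms in (10) gives $\mathcal E(f)\ge\sum_id_i^2F(u_i)$, and so
$$\sum_id_i\sqrt{F(u_i)}\le\sqrt{N\mathcal E(f)}.$$
For two such functions, integrating (7) now gives
$$Q(f,g)-\tilde Q(f,g)\le\kappa\sqrt{\mathcal E(f)\mathcal E(g)}.$$
The same inequality holds with the networks exchanged. Taking $f=g$ and using $\kappa\le1/2$ shows that $\mathcal E$ and $\tilde{\mathcal E}$ differ by at most a factor of two on these functions. Consequently
$$|Q(f,g)-\tilde Q(f,g)|\le\sqrt2\,\kappa\sqrt{\mathcal E(f)\tilde{\mathcal E}(g)}. \tag{11}$$
Changing signs extends (11) to step functions that are monotone in either direction.

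For any bounded monotone $h$, (10) gives $Q(Ah,h)\ge0$ and $Q(h,A^*h)\ge0$. These say that $\langle h,Ah\rangle$ is at least both $\|Ah\|^2$ and $\|A^*h\|^2$. Hence
$$\mathcal E(h)\le\|h\|^2-\|Ah\|^2,\qquad \mathcal E(h)\le\|h\|^2-\|A^*h\|^2. \tag{12}$$

By (8), the left side of (9) is $|Q(Rf,g)-\tilde Q(Rf,g)|$. Apply (11) and then (12), noting that $\|Rf\|=\|f\|$, $A^*Rf=M^*f$ and $\|\tilde Mg\|\le\|\tilde Ag\|$. ∎

### C. Arbitrary lags

We prove (i). Subtract the means from $f$ and $g$, and put $f_t=M^{*t}f$ and $g_t=\tilde M^tg$. All these functions are monotone, and
$$\langle f,(M^\tau-\tilde M^\tau)g\rangle=\sum_{t=0}^{\tau-1}\langle f_t,(M-\tilde M)g_{\tau-1-t}\rangle .$$
By (9) and the Cauchy–Schwarz inequality, the absolute value is at most
$$\sqrt2\,\kappa\Big[\sum_{t<\tau}(\|f_t\|^2-\|f_{t+1}\|^2)\Big]^{1/2}\Big[\sum_{t<\tau}(\|g_t\|^2-\|g_{t+1}\|^2)\Big]^{1/2}.$$
Both sums telescope. The result is at most $\sqrt2\,\kappa\|f\|\|g\|$, whatever the value of $\tau$.

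For (iii), define instead
$$f_0=1_{S_0},\quad f_{t+1}=1_{S_{t+1}}M^*f_t,\qquad g_\tau=1_{S_\tau},\quad g_t=1_{S_t}\tilde Mg_{t+1}.$$
In the excitatory case these functions are nonnegative and monotone in a common direction. The two probabilities in (iii) are $\langle f_\tau,g_\tau\rangle$ and $\langle f_0,g_0\rangle$. Their difference is
$$\sum_{t<\tau}\langle f_t,(M-\tilde M)g_{t+1}\rangle.$$
Since $\|f_{t+1}\|\le\|M^*f_t\|$ and $\|g_t\|\le\|\tilde Mg_{t+1}\|$, the same argument bounds its absolute value by $\sqrt2\,\kappa\|f_0\|\|g_\tau\|$. This is (iii).

### D. Correlation times and lifetimes

For (ii), take $f$ nondecreasing, with mean zero and norm one. Put $L=M$ in the excitatory case and $L=-M$ in the inhibitory case. Then $L$ and $L^*$ preserve nondecreasing functions of mean zero. Two such functions have a nonnegative inner product, so $\langle f,L^\tau f\rangle=|AC_f(\tau)|$.

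Because the transition matrices are positive, the series
$$\phi=\sum_{t\ge0}L^{*t}f,\qquad\psi=\sum_{t\ge0}\tilde L^tf$$
converge. Their sums are nondecreasing and satisfy $L^*\phi=\phi-f$ and $\tilde L\psi=\psi-f$. It follows that
$$\|\phi\|^2-\|L^*\phi\|^2=2\langle\phi,f\rangle-1=T_f,\qquad \|\psi\|^2-\|\tilde L\psi\|^2=\tilde T_f,$$
$$\langle\phi,(L-\tilde L)\psi\rangle=\langle\phi,f\rangle-\langle f,\psi\rangle=\tfrac12(T_f-\tilde T_f).$$
Applying (9) to $\phi$ and $\psi$ gives
$$\Big|\ln\frac{T_f}{\tilde T_f}\Big|\le\frac{|T_f-\tilde T_f|}{(T_f\tilde T_f)^{1/2}}\le2\sqrt2\,\kappa , \tag{13}$$
which is (ii).

The first claim of (iv) follows from (iii) by taking all $S_t=S$ and dividing by $\mu(S)$. For the means, repeat the last calculation with $f=1_S/\sqrt{\mu(S)}$ and $L=1_SM1_S$. The series converge because the chain can leave $S$ from every state, and $\langle\phi,f\rangle=\ell$. The functions $\phi$ and $\psi$ are monotone and supported on $S$. Therefore
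$$\langle\phi,(L-\tilde L)\psi\rangle=\langle\phi,(M-\tilde M)\psi\rangle,\qquad \|L^*\phi\|\le\|M^*\phi\|,\qquad\|\tilde L\psi\|\le\|\tilde M\psi\|.$$
We obtain (13) with $2\ell-1$ and $2\tilde\ell-1$ in place of $T_f$ and $\tilde T_f$. Since $\ell,\tilde\ell\ge1$, the ratio $\ell/\tilde\ell$ lies between $1$ and $(2\ell-1)/(2\tilde\ell-1)$. This completes the proof of Theorem 2. ∎

### E. Mean and variance

The first two moments already give a one-sided bound, with no restriction on $\Omega$.

**Theorem 3.** *For an excitatory network with $N\ge2$ and mean activity $Nq$, let*
$$\rho=\frac N{N-1}\Big(1-\frac{Nq(1-q)}{\mathrm{Var}_\mu X}\Big).$$
*Then $AC(\tau)\ge\rho^\tau$ for every $\tau\ge1$.*

*Proof.* Let $f$ be the standardized activity and put $B=M^*M$. The variance formula of [3] can be written as
$$\mathrm{Var}_\mu X=Nq(1-q)+N(N-1)\mathrm{Var}_\mu p.$$
Hence $\langle f,Bf\rangle=N^2\mathrm{Var}_\mu p/\mathrm{Var}_\mu X=\rho$. For nondecreasing $g$ and $h$, (10) gives
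$$\langle g,(M-B)h\rangle=Q(Mh,g)\ge0.$$
As in [11], this ordering passes to powers, because
$$M^\tau-B^\tau=\sum_{t<\tau}M^t(M-B)B^{\tau-1-t}$$
and both $M^*$ and $B$ preserve nondecreasing functions. Thus $AC(\tau)\ge\langle f,B^\tau f\rangle$. Since $B$ is positive semidefinite, Jensen's inequality bounds this below by $\rho^\tau$. ∎

For an increasing linear response, the formulas of [3] give $AC(\tau)=\rho^{\tau/2}$. A nonlinear excitatory network with the same mean and variance can therefore decorrelate at no more than twice that rate.

## V. Examples

### A. Fast leak model

In the fast leak model of [3], $p(i)$ is a Gaussian tail probability whose argument is affine in $i/N$. With the input, coupling and noise fixed, $p$ is monotone and its range has an odds ratio independent of $N$. For large $N$, Theorem 2 thus applies at every point of the bifurcation diagram, including the cusp and the bistable region. In the bistable case, take $S$ to be the states above the unstable crossing point. The reconstruction of Section II then gives the mean time for high activity to fall past that point, with relative error $O(N^{-1/2}\ln^{3/2}N)$.

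The sign has to be supplied. If $p(N-i)=1-p(i)$, then $M$ commutes with the reflection $k\mapsto N-k$ and $\mu$ is symmetric. The response $\tilde p(i)=p(N-i)$ then has the same invariant measure, while $\widetilde{AC}(\tau)=(-1)^\tau AC(\tau)$.

### B. Unbounded odds

Some restriction on the firing probabilities is needed at every network size.

**Proposition 1.** *For each $N\ge2$, there are pairs of ordinary excitatory networks with the same invariant measure for which, at some lag $\tau$, $AC(\tau)$ is arbitrarily close to zero and $\widetilde{AC}(\tau)$ is arbitrarily close to one.*

The networks are constructed in Appendix C. They pass between silence and full activity through a ladder of very rare states. The probability of climbing the last step can be changed greatly without altering $\mu$.

### C. Size of the error

**Proposition 2.** *For every odd $N\ge3$, there are two excitatory quantile networks with the same $\mu$ and with $\Omega=9$, and nonconstant monotone $f,g$, whose covariances at lag one differ by at least*
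$$\frac{1}{18\pi\sqrt N}\sqrt{\mathrm{Var}_\mu f\;\mathrm{Var}_\mu g}.$$
*Thus, for quantile networks with bounded $\Omega$, the rate in Theorem 2(i) is optimal up to the logarithmic factor.*

*Proof.* As in [14], we use two measures with equal moments but different mean absolute deviations. Let
$$K_m(\varphi)=\frac1{2\pi}\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)e^{ij\varphi}\ge0 \tag{14}$$
be the Fejér kernel. Let $\nu_\pm$ be the law of $\frac12+\frac14\sin\varphi$ when $\varphi\in[-\pi,\pi]$ has density $(1\pm\cos2N\varphi)K_N(\varphi)$.

The function $K_N(\varphi)\cos2N\varphi$ contains only frequencies of modulus greater than $N$. So $\nu_\pm$ are probability measures on $[\frac14,\frac34]$ with the same first $N$ moments. Both are symmetric about $\frac12$. Their variance is at most $\frac18\int K_N\sin^2\varphi\,d\varphi=1/(8N)$, which gives $\mathrm{Var}_\mu X\le N$.

Take $f(k)=\operatorname{sign}(k-N/2)$, which has variance one, and $g(k)=k$. By symmetry, the covariance at lag one is $N\int|\theta-\frac12|\,d\nu_\pm$. The $n$th Fourier coefficient of $|\sin\varphi|$ is $-2/[\pi(n^2-1)]$ for even $n$ and zero for odd $n$. The covariances therefore differ by
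$$\frac N2\sum_{|j|<N,\ j\text{ even}}\Big(1-\frac{|j|}N\Big)\frac{2}{\pi[(2N+j)^2-1]}\ \ge\ \frac N2\cdot\frac N2\cdot\frac2{9\pi N^2}=\frac1{18\pi}.\qquad∎$$

## VI. Discussion

Two features of the model let a static distribution carry temporal information. Every neuron is redrawn in each epoch, which fixes the noise added per step and so sets the clock. Monotonicity then decides which firing probabilities belong to which activity levels. Finite size leaves an ambiguity in those probabilities. When their odds ratio is bounded, Theorem 2 shows that this ambiguity has a vanishing effect on correlations and correlation times. For excitatory networks the same holds for lifetimes. This supports the premise behind the switching-rate estimate in [3], though not that particular formula.

Theorem 2 concerns the exact invariant measure and gives no sample size. Recovering high moments from data is badly conditioned [9], and the lifetime of a memory depends on activity levels that are rarely visited. Our constants are also large, so the theorem does not certify accuracy for small circuits. Theorem 3 has neither limitation, but it is one-sided.

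Two questions remain. Proposition 2 uses quantile networks, and the alternation in Theorem 1 suggests that two ordinary networks may agree more closely than $N^{-1/2}$. We have also compared integrated correlation times rather than second eigenvalues, and we do not know whether the spectral gaps must agree to vanishing relative error.

## Appendix A: Construction of the step function

We approximate a step coarsely and then sharpen it by a majority vote, a device used for example in [15]. We work in the odds $z=\theta/(1-\theta)$, because multiplication by $z$ shifts the binomial basis without raising its degree. Let $z_\pm,z_0,z_1$ be the odds of $\theta_\pm,\theta_0,\theta_1$. Since
$$H'(\theta)=N\binom{N-1}k\theta^k(1-\theta)^{N-1-k},$$
the product $z^jH'$ is a polynomial in $\theta$ of degree at most $N-1$ whenever $-k\le j\le N-1-k$.

Suppose first that $k\le(N-1)/2$. It suffices to find $\chi$ as a polynomial in $z$ of degree at most $(N-1)/2$. If $z_1<z_-$, take $\chi=1$. Otherwise, if $z_0>z_+$, take $\chi=0$.

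In the remaining case, write $z=z_+\sin^2(\varphi/2)$ with $0\le\varphi\le\pi$. The angles corresponding to $z_1$ and $z_0=e^wz_1$ satisfy
$$\varphi_0-\varphi_1\ge2\sqrt{z_1/z_+}\,(e^{w/2}-1)\ge w/\sqrt\Omega=:2\gamma .$$
The kernel (14) obeys $K_m(\varphi)\le\pi/(2m\varphi^2)$ on $[-\pi,\pi]$. For $m=\lceil4\pi/\gamma\rceil$, its mass outside $(-\gamma,\gamma)$ is therefore at most $1/4$.

Convolve $K_m$ on the circle with the indicator of $|\varphi|>(\varphi_0+\varphi_1)/2$. The result $\chi_0$ takes values in $[0,1]$. It is at most $1/4$ on $[0,\varphi_1]$ and at least $3/4$ on $[\varphi_0,\pi]$. It is an even trigonometric polynomial, and hence a polynomial in $z$, of degree at most $m-1$. Put
$$\chi=\sum_{j>r/2}\binom rj\chi_0^j(1-\chi_0)^{r-j}.$$
By Hoeffding's inequality [16], $\chi\le e^{-r/8}\le\xi$ where $\chi_0\le1/4$, and $\chi\ge1-\xi$ where $\chi_0\ge3/4$. The degree in $z$ is at most
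$$r(m-1)\le 8\pi r\sqrt\Omega/w=(N-1)/2.$$

If $k>(N-1)/2$, carry out the construction in the variable $1/z$, whose range also has ratio $\Omega$, with thresholds $1/z_0<1/z_1$. Subtracting the result from one gives $\chi$.

## Appendix B: Binomial tail estimate

Let $Z$ be binomial with parameters $N$ and $\theta_0$, and put $Y=Z-N\theta_0$. Hoeffding's lemma [16] gives $Ee^{yY}\le e^{Ny^2/8}$ for all real $y$.

Let $a=E[Y\mid Z>k]$. Since $P(Z>k)=H(\theta_0)\ge\xi$, Jensen's inequality gives $e^{ya}\le e^{Ny^2/8}/\xi$. Optimizing over $y>0$,
$$a\le\sqrt{\tfrac N2\ln(1/\xi)}=\sqrt{\tfrac32N\ln N}.$$
The binomial law at $\theta_1$ is obtained from that at $\theta_0$ by weighting with $e^{-wY}$ and normalizing. Another use of Jensen's inequality gives
$$\frac{H(\theta_1)}{H(\theta_0)}=\frac{E[e^{-wY}\mid Z>k]}{Ee^{-wY}}\ge e^{-wa-Nw^2/8}\ge1-(\delta-\xi),$$
which is (5).

## Appendix C: Networks with unbounded odds

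Fix $N$, let $s\to0$, and put $a_l=(4N)^{N-1-l}$ for $0\le l\le N-1$. Define a probability vector $\mu$ by $\mu_N=1/2$ and
$$\mu_{l+1}=\binom N{l+1}s^{(l+1)a_l}\mu_l,\qquad 0\le l\le N-2 .$$
Then $\mu\to(\delta_0+\delta_N)/2$. For each $n\in\{1,2\}$, we seek a response function of the form
$$p(l)=y_ls^{a_l}\quad(l\le N-2),\qquad p(N-1)=s^n,\qquad p(N)=(1-2\eta)^{1/N},$$
where $y_l\in[\frac12,2]$ and $\eta=\sum_{l<N}\mu_lp(l)^N$. For small $s$ this function is increasing. The equation $(\mu M)_N=\mu_N$ holds by construction.

The following estimates are uniform in the $y_l$. For $l+2\le j\le N$,
$$\frac{\mu_lp(l)^j}{\mu_{l+1}p(l+1)^j}=O\Big(\frac{p(l)^{j-l-1}}{p(l+1)^j}\Big)=O(s^{a_l-2Na_{l+1}})\to0 .$$
The flow into state $j$ from below is therefore asymptotic to $\binom Nj\mu_{j-1}p(j-1)^j$. For $j=N$ this says $\eta\sim\mu_{N-1}s^{nN}$.

Now let $1\le j\le N-1$. The states $j,\dots,N-1$ contribute $o(\mu_j)$ to $(\mu M)_j$, because their masses are $O(\mu_j)$ and their firing probabilities tend to zero. State $N$ contributes at most $\eta=o(\mu_j)$. Thus
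$$(\mu M)_j/\mu_j-1=y_{j-1}^j-1+o(1).$$
For small $s$, this is negative on the face $y_{j-1}=1/2$ and positive on the face $y_{j-1}=2$.

The Poincaré–Miranda theorem [17] states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each component has opposite signs on the corresponding pair of faces. It gives a solution of the equations for $j=1,\dots,N-1$. The equation for $j=0$ follows by summation. We thus obtain two networks with invariant measure $\mu$. Let $M$ correspond to $n=1$ and $\tilde M$ to $n=2$.

Take $\tau=\lceil\mu_{N-1}^{-1}s^{-3N/2}\rceil$, so that $\tau\eta\to\infty$ and $\tau\tilde\eta\to0$. In the first network, every state leads to state $0$ in two steps with probability at least $2\eta(1-s)^N\ge\eta$. The total variation distance from equilibrium after $\tau$ steps is then at most $(1-\eta)^{\lfloor\tau/2\rfloor}\to0$. Since $\mathrm{Var}_\mu X\to N^2/4$, we get $AC(\tau)\to0$.

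In the second network, the probability of entering or leaving state $N$ within $\tau$ steps is at most $2\tau\tilde\eta\to0$. Because $\mu$ concentrates on $\{0,N\}$, we have $\tilde X(\tau)=\tilde X(0)$ with probability tending to one. Hence $\widetilde{AC}(\tau)\to1$, which proves Proposition 1.
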